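\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.65cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Am}{A_{\max}}
\newcommand{\proj}{\operatorname{proj}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Bidding with Censored and Unbounded Prices:\\ Exact Estimation Risk and the Gap to Full Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A media agency can infer a hidden market price from the outcomes of $N$ capped exploratory bids. Gamrani and Pham obtained a mean-square error of order $N^{-1}$ for prices confined to a known compact interval. We remove this restriction, give a necessary and sufficient condition for the rate $N^{-1}$, and find the optimal constant, both for randomized bids and over all sequential bidding designs. For a Gaussian price whose variance exceeds that of the auction noise, the optimal error is $N^{-\rho+o(1)}$, where $\rho<1$ is the ratio of the two variances. We compute its exact asymptotic equivalent and attain it with an explicit estimator. We then construct, for concave bidding problems, an observable strategy whose value converges to the full-information value. Under a tail condition the loss is $O(\sqrt{\log N/N})$. A matching lower bound in the seasonal Ornstein--Uhlenbeck model shows that the logarithm is necessary.
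\end{abstract}

\section{Introduction}

An agency that buys advertising through auctions has to act on a price that it does not see. Gamrani and Pham \cite{GP} propose to measure this price with $N$ exploratory sub-campaigns, each of which compares a random capped bid with a noisy copy of the price. Their main result \cite[Lemma~4.1]{GP} bounds the mean-square error of the inverted win rate by a multiple of $N^{-1}$, provided that the price lies in a fixed compact interval.

They point out two limitations. First, compactness fails for the Ornstein--Uhlenbeck price of their own experiments. Second, accurate estimation does not by itself yield a good strategy. Their $O(N^{-1/3})$ payoff bound \cite[Proposition~4.2]{GP} compares two evaluations of one fixed strategy under an anti-concentration condition, and does not control the distance to the optimum. This paper addresses both points, with matching upper and lower bounds.

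\paragraph{Related work.}
An auction outcome is a one-bit measurement of the price. For Gaussian noise of variance $v^2$, Zeitler, Kramer and Singer \cite{ZKS} proved the asymptotic lower bound $\pi v^2/(2N)$ for adaptive thresholds. Kipnis and Duchi \cite{KD} showed that two rounds of unrestricted thresholds attain this asymptotic variance, and also analysed non-adaptive thresholds. Order-optimal procedures for nonparametric classes are given in \cite{LS}. In our problem the thresholds are capped and the parameter is unbounded, so the expected inverse Fisher information can be infinite. We have not found an earlier determination of the exact risk in that regime. We borrow the two-round design from \cite{KD} and the weighted van Trees argument from \cite{GL}. Our estimator is a variant of the corrected empirical logit \cite{An}.

On the control side, Bozkurt et al.\ \cite{BMNO} bound the loss of certainty-equivalent policies in discrete time when costs and transitions are continuous in the state. The winning indicator violates this assumption. Protecting a noisy price by a safety buffer is a known idea: see \cite{PSTW} for a moving valuation, and \cite{LMM} for a loss of order $\sigma\sqrt{\log(1/\sigma)}$ at noise level $\sigma$ in a static auction. Steering a system with the help of a simulated state goes back to control with a guide \cite{KS}.

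\paragraph{Statistical and control contributions.}
Theorem~\ref{th:general} extends the bound of \cite{GP} to arbitrary price laws. For laws with a lower semicontinuous density, it determines when the rate $N^{-1}$ holds and with which constant. Theorem~\ref{th:gauss} gives the exact risk for Gaussian prices that are more dispersed than the noise. It covers all sequential designs, and also the case in which each win discloses the clearing price. Theorem~\ref{th:upper} compares an observable strategy with the full-information optimum, with no anti-concentration assumption on strategies. Theorem~\ref{th:lower} shows that its rate is optimal.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:est} treats estimation and Section~\ref{sec:control} treats control. Section~\ref{sec:concl} discusses the scope of the results. The longer proofs are in the appendices.

\section{Observation model and bidding problem}\label{sec:model}

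Bids lie in $A=[0,\Am]$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $s^-=\max(-s,0)$. Positive constants $c,C$ may change from line to line and never depend on $N$.

\subsection{Exploratory sub-campaigns}

Fix a date, and let the latent price $S$ be square integrable. As in \cite{GP}, sub-campaign $i\le N$ faces the price $S^i=S+\varepsilon^i$ and wins if its bid is at least $S^i$. The noises are i.i.d.\ $\mathcal N(0,v^2)$ and independent of $S$, and $v>0$ is known. We write $\P_s,\E_s$ for conditioning on $S=s$.

In a \emph{randomized design}, the bids are drawn independently from a law $q$ on $A$. Under $\P_s$, the number $K$ of wins is then binomial with parameters $N$ and
\[
h_q(s)=\int_A\Phi\Big(\frac{a-s}{v}\Big)\,q(da).
\]
The design of \cite{GP} is the truncated exponential law $q_\lambda(da)\propto e^{-\lambda a}\one_A(a)\,da$. The log-odds of losing and the Fisher information are
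\[
\Lambda_q=\log\frac{1-h_q}{h_q},\qquad
I_q=\frac{(h_q')^2}{h_q(1-h_q)}=(\Lambda_q')^2\,h_q(1-h_q).
\]
A subscript $a\in A$ stands for the point mass at $a$. We omit the subscript when the design is clear. Put
\[
d(s)=\operatorname{dist}(s,A),\qquad
I_*(s)=I_{\proj_A s}(s)=\frac{\phi(d(s)/v)^2}{v^2\,\Phi(d(s)/v)\,\Phi(-d(s)/v)}.
\]

In a \emph{sequential design}, each bid in $A$ may depend on the earlier outcomes and on independent randomization. We consider three minimal values of the mean-square error in estimating $S$:
\begin{itemize}
\item $R_N(q)$, over all functions of $K$ in the randomized design $q$;
\item $R_N^*$, over all sequential designs and all functions of the bids and outcomes;
\item $R_N^{\rm cens}$, defined as $R_N^*$, except that each win also discloses $S^i$.
\end{itemize}
Clearly $R_N^{\rm cens}\le R_N^*\le R_N(q)$.

\subsection{The bidding problem}

Let $(W^1,W^2)$ be a two-dimensional Brownian motion for a filtration $\mathbb F=(\mathcal F_t)_{t\le T}$. Let $\mathcal A^{\mathbb F}$ be the set of $A$-valued progressively measurable processes. For $\alpha\in\mathcal A^{\mathbb F}$, the price, the campaign performance and the remaining budget satisfy
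\begin{align*}
dS_t&=\mu(t,S_t)\,dt+\sigma(t,S_t)\,dW^1_t,\\
dX_t&=\gamma(t,S_t,\alpha_t)\one_{\{\alpha_t\ge S_t\}}\,dt+\theta\,dW^2_t,&X_0&=x_0,\\
dY_t&=-\zeta(t,S_t,\alpha_t)\one_{\{\alpha_t\ge S_t\}}\,dt,&Y_0&=y_0.
\end{align*}
The criterion and the full-information value are
\[
J(\alpha)=\E\Big[\int_0^T\big(f(X_t)+r(t,S_t,\alpha_t)\one_{\{\alpha_t\ge S_t\}}\big)dt-g(Y_T)\Big],\qquad
V^{\mathbb F}=\sup_{\alpha\in\mathcal A^{\mathbb F}}J(\alpha).
\]
We assume:
\begin{itemize}
\item[(H1)] $\mu,\sigma$ are continuous and Lipschitz in $s$ uniformly in $t$, $\inf\sigma>0$, and $S_0\in L^2(\mathcal F_0)$.
\item[(H2)] $\gamma,\zeta,r$ are Lipschitz on $[0,T]\times\R\times A$ and $\theta$ is constant. The functions $f$ and $-g$ are concave with Lipschitz derivatives.
\item[(H3)] At each date $t$ the agency sees an $\mathcal F_t$-measurable count $K_t$ which, given $S_t$, is binomial with parameters $N$ and $h_q(S_t)$.
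\end{itemize}
The dependence between counts at different dates is arbitrary. The assumptions cover the first-price linear--quadratic benchmark of \cite{GP}. They also cover its \emph{seasonal model}
\begin{equation}\label{eq:seasonal}
\begin{gathered}
dS_t=\mu(\bar S(t)-S_t)\,dt+\sigma\,dW^1_t,\qquad f(x)=x,\qquad g(y)=y^2,\\
\gamma=\gamma(t)a,\qquad \zeta=(1+\beta)s,\qquad r=\beta s-\kappa(1+\beta)^2a^2,
\end{gathered}
\end{equation}
in which we take $S_0$ deterministic, $\bar S(\cdot),\gamma(\cdot)$ Lipschitz, and $\mu,\sigma,\theta,\beta,\kappa,y_0$ positive constants.

\section{Price estimation without compactness}\label{sec:est}

\subsection{A log-odds estimator}

Let $\psi=\Gamma'/\Gamma$ be the digamma function and fix $b>0$. We define
\begin{equation}\label{eq:est}
\widehat S^N=\Lambda_q^{-1}\big(\psi(N-K+b)-\psi(K+b)\big),\qquad
\mathcal R_N^q(s)=\E_s|\widehat S^N-s|^2 .
\end{equation}
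This estimator needs no price range and remains finite when $K=0$ or $K=N$.

Let $\Pi$ be the projection onto $[-1,\Am+1]$. Put $\omega(y)=1+\log^2y$ for $0<y\le1$ and $\omega(y)=1/y$ for $y\ge1$. The function $\omega$ is nonincreasing, and $\omega(y)\le1/y$ for all $y>0$.

\begin{lemma}\label{lem:basic}
With constants depending only on $(v,\Am,b)$, for all $q$, $N\ge1$, $s\in\R$ and $x>0$,
\begin{gather}
\Lambda'(s)\ge c(1+|s|),\qquad \big|\Lambda'(s)-|s|/v^2\big|\le C,\label{eq:slope}\\
\big(\E_s|\widehat S^N-s|^4\big)^{1/2}\le C\,\frac{\omega\big(Nh(s)(1-h(s))\big)}{\Lambda'(s)^2}
\le C\min\Big\{\frac1{NI(s)},\,1+s^2\Big\},\label{eq:moment}\\
|h(\widehat S^N)-K/N|\le C/N,\qquad
\P_s\big(|\Pi\widehat S^N-\Pi s|>x\big)\le Ce^{-cNx^2}.\label{eq:conc}
\end{gather}
Moreover, $\max_{a\in A}I_a(s)=I_*(s)$.
\end{lemma}

\begin{proof}
Let $\nu(u)=\phi(u)/\Phi(-u)=\E[Z\mid Z>u]$, where $Z$ is standard normal. Then $\nu'=\nu(\nu-u)=1-\operatorname{Var}(Z\mid Z>u)\in(0,1)$, as in \cite{Sa}, and therefore $u^+\le\nu(u)\le u^++1$. We have $I_a(s)=\nu(u)\nu(-u)/v^2$ with $u=|s-a|/v$. The logarithmic derivative of this expression in $u$ is $\nu(u)-\nu(-u)-2u\le0$, which proves the last assertion.

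Next, $\Lambda'=|h'|/h+|h'|/(1-h)$. The two terms are weighted averages over $a\in A$ of $\nu((s-a)/v)/v$ and $\nu((a-s)/v)/v$, respectively. The bounds on $\nu$ and its positivity give \eqref{eq:slope}. The average of $|u|$ over any interval with endpoint $s$ is at least $|s|/4$. Hence
\begin{equation}\label{eq:inverse}
|\Lambda(s')-\Lambda(s)|\ge c\,\Lambda'(s)\,|s'-s|\qquad\text{for all }s,s'\in\R.
\end{equation}

We claim that every binomial variable $K'$ with mean $y>0$ satisfies
\begin{equation}\label{eq:binlog}
\|\psi(K'+b)-\log y\|_4^2\le C\omega(y).
\end{equation}
Recall that $|\psi(k+b)-\log(k+1)|\le C/(k+1)$. For $y\le1$, the claim follows from $\|K'\|_4\le C$. Let $y\ge1$. On $\{K'\ge y/2\}$ the difference in \eqref{eq:binlog} is at most $C(|K'-y|+1)/y$ in absolute value, and $\|K'-y\|_4\le C\sqrt y$. The complementary event has probability at most $e^{-y/8}$, and there the difference is at most $C+\log y$. This proves the claim.

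Apply \eqref{eq:binlog} to $K$ and to $N-K$, and then use \eqref{eq:inverse}. This gives the first inequality in \eqref{eq:moment}. The second follows from $\omega(y)\le1/y$, $h(1-h)\ge e^{-|\Lambda|}/4$ and $|\Lambda(s)|\le C(1+s^2)$.

Finally, $e^{\psi(k+b)}=k+O(1)$ and
\[
h(\widehat S^N)=\frac{e^{\psi(K+b)}}{e^{\psi(K+b)}+e^{\psi(N-K+b)}},
\]
which gives the first part of \eqref{eq:conc}. Since $h$ is monotone and $|h'|\ge c$ on $[-1,\Am+1]$, we have $|\Pi\widehat S^N-\Pi s|\le C|h(\widehat S^N)-h(s)|$. Hoeffding's inequality gives the second part.
\end{proof}

For sequential bidding we use the following \emph{two-round design}. Place $n=\lceil\sqrt N\rceil$ bids at $0$, and let $\hat a$ be the projection onto $A$ of the resulting estimate \eqref{eq:est}. Place the other $N-n$ bids at $\hat a$ and apply \eqref{eq:est} to them alone. The risk is $\overline{\mathcal R}_N(s)=\E_s[\mathcal R^{\hat a}_{N-n}(s)]$. If $d(s)\ge1$, then $\P_s(\hat a\ne\proj_As)\le Ce^{-cn}$ by \eqref{eq:conc}. Together with \eqref{eq:moment}, this gives, for large $N$,
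\begin{equation}\label{eq:tworound}
\overline{\mathcal R}_N(s)\le \mathcal R_{N-n}^{\proj_As}(s)\,\one_{\{d(s)\ge1\}}+C(1+s^2)/N .
\end{equation}

\subsection{Estimation error for a general price law}

\begin{theorem}\label{th:general}
\begin{itemize}
\item[(i)] For every price law, every $q$ and every $N\ge1$,
\[
\E|\widehat S^N-S|^2\le\frac CN\,\E\frac1{I_q(S)},\qquad C=C(v,\Am,b).
\]
\item[(ii)] If $S$ has a lower semicontinuous density, then, with limits in $(0,\infty]$,
\[
\lim_N N\,\E|\widehat S^N-S|^2=\lim_N NR_N(q)=\E\frac1{I_q(S)},\qquad
\lim_N NR_N^*=\E\frac1{I_*(S)}.
\]
The two-round design attains the last limit.
\item[(iii)] We have $1/I_{q_\lambda}(s)\asymp e^{d(s)^2/(2v^2)}$ on $\R$. Under the assumption of (ii), therefore,
\[
R_N(q_\lambda)=O(N^{-1})\quad\Longleftrightarrow\quad \E\,e^{d(S)^2/(2v^2)}<\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows by integrating \eqref{eq:moment}.

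By \eqref{eq:conc} and the delta method, $\sqrt N(\widehat S^N-s)$ converges in law under $\P_s$ to $\mathcal N(0,1/I_q(s))$. Its fourth moments are bounded by \eqref{eq:moment}, so $N\mathcal R_N^q(s)\to1/I_q(s)$. Since $h_a(s)=h_0(s-a)$, the same argument applies along any convergent sequence of point masses. Thus $N\mathcal R_N^a(s)\to1/I_a(s)$ uniformly in $a\in A$. As $\hat a\to\proj_As$ in probability, we obtain $N\overline{\mathcal R}_N(s)\to1/I_*(s)$. Whenever the claimed limits in (ii) are finite, the corresponding upper bounds follow by dominated convergence from \eqref{eq:moment} and \eqref{eq:tworound}.

For the lower bounds, let $p$ be the density of $S$. Conditioning on the randomization, we may assume that a sequential design is deterministic. Let $P_s(o)$ be the probability of the outcome sequence $o$. The score is a sum of martingale differences, so the Fisher information is at most $NI(s)$ with $I=I_*$. The same bound holds with $I=I_q$ when $o$ is the count $K$. Take $\chi\in C_c^1(\{p>0\})$ with $0\le\chi\le p/I$. For any estimator $\widetilde S$, integration by parts gives
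\[
\int\chi=\sum_o\int(\widetilde S(o)-s)\,\partial_s\big(\chi(s)P_s(o)\big)\,ds .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int\chi\Big)^2\le\E|\widetilde S-S|^2\int\frac{(\chi')^2+NI\chi^2}{p}
\le\E|\widetilde S-S|^2\Big(C_\chi+N\int\chi\Big).
\]
The lower limit of $N$ times the minimal risk is thus at least $\int\chi$. By lower semicontinuity, the supremum of $\int\chi$ is $\int p/I$. This proves (ii), including the infinite cases.

The density of $q_\lambda$ is bounded above and below on $A$. As $u=d(s)/v\to\infty$, it follows that
\begin{equation}\label{eq:htail}
\min\{h(s),1-h(s)\}\asymp\int_0^{\Am/v}\Phi(-u-w)\,dw\sim\phi(u)/u^2 .
\end{equation}
Since $\Lambda'(s)^2\asymp u^2$, part (iii) follows.
\end{proof}

On a compact interval, $1/I_q\le1/(4\inf|h'|^2)$, which is the constant in \cite[Lemma~4.1]{GP}. The constant in (i) is uniform for $v$ in compact subsets of $(0,\infty)$, so the bound can also be integrated over dates with different noise levels.

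\subsection{Exact error for dispersed Gaussian prices}

Let $S\sim\mathcal N(m,\tau^2)$. The condition in Theorem~\ref{th:general}(iii) holds exactly when $\tau<v$, or when $\tau=v$ and $0<m<\Am$. For $\tau>v$, the error comes from the prices at which only a bounded number of auctions are won, or only a bounded number are lost. The following theorem is proved in Appendix~\ref{app:gauss}.

\begin{theorem}\label{th:gauss}
Suppose that $\rho=v^2/\tau^2<1$ and take $b=\rho$. Define $z_N$ by $\Phi(-z_N)=1/(N+1)$, and put
\[
c_N=\frac{\pi\,\Gamma(\rho)}{\sin(\pi\rho)}\cdot\frac{v^2}{2\log N}.
\]
Then, for every bid law $q$ on $A$, as $N\to\infty$,
\begin{align}
\E|\widehat S^N-S|^2\sim R_N(q)&\sim c_N\,\P\big(|\Lambda_q(S)|>\log N\big),\label{eq:g1}\\
R_N^*&\sim c_N\,\P\big(d(S)>vz_N\big),\label{eq:g2}\\
R_N^{\rm cens}&\sim c_N\,\P\big(S>\Am+vz_N\big).\label{eq:g3}
\end{align}
The two-round design attains \eqref{eq:g2}.
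\end{theorem}

All three risks are $N^{-\rho+o(1)}$. Neither adaptive bidding nor the disclosure of winning prices restores the rate $N^{-1}$. More explicitly, \eqref{eq:htail} and $\Phi(-u)\sim\phi(u)/u$ give
\[
R_N(q_\lambda)\asymp\frac{(\log N)^{\rho-3/2}}{N^{\rho}}
\exp\Big(-\frac{v\min\{m,\Am-m\}}{\tau^2}\sqrt{2\log N}\Big),\qquad
R_N^*\asymp\frac{R_N(q_\lambda)}{(\log N)^{\rho/2}}.
\]

\begin{example}
The synthetic check in \cite{GP} uses $s=0.5$, $\Am=1$, $\lambda=3$, $v=0.15$ and the price range $[0,1]$. The bound of \cite[Lemma~4.1]{GP} is then about $18/N$. The asymptotic risk at this price is about $0.27/N$, and the two-round design lowers it to $\pi v^2/(2N)\approx0.035/N$.

For the seasonal price of \cite{GP}, with $\mu=2$ and $\sigma=0.3$, we have $\operatorname{Var}S_t=0.15^2(1-e^{-4t})$. With $v=0.15$, Theorem~\ref{th:general} gives the rate $N^{-1}$ uniformly on $[0,T]$. With the \emph{smaller} noise $v=0.1$, the optimal error under the limiting variance $0.15^2$ is $N^{-4/9+o(1)}$.
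\end{example}

\section{Control with estimated prices}\label{sec:control}

\subsection{A buffered bidding rule}

Collect performance, budget and accumulated transaction reward in a vector $\xi\in\R^3$:
\[
\xi_t=\xi_0+\int_0^tB(u,S_u,\alpha_u)\,du+\theta W^2_te_1,\qquad
B(t,s,a)=(\gamma,-\zeta,r)(t,s,a)\one_{\{a\ge s\}},
\]
where $\xi_0=(x_0,y_0,0)$ and $e_1=(1,0,0)$. With $F(x,y,z)=f(x)$ and $G(x,y,z)=z-g(y)$, we have $J(\alpha)=\E[\int_0^TF(\xi_t)dt+G(\xi_T)]$. Let $U(t,s)$ be the convex hull of $\{B(t,s,a):a\in A\}$. These sets are compact and have uniformly bounded diameter.

Put $\Delta=T/N$, $t_k=k\Delta$ and $S_k=S_{t_k}$. Let $\widehat S_k$ be the estimate \eqref{eq:est} computed from $K_{t_k}$. Starting from $V_N(s,\xi)=G(\xi)$, define the full-information recursion
\begin{equation}\label{eq:dp}
\begin{aligned}
Q_k(s,\xi)&=\E\big[V_{k+1}\big(S_{k+1},\xi+\theta(W^2_{t_{k+1}}-W^2_{t_k})e_1\big)\,\big|\,S_k=s\big],\\
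V_k(s,\xi)&=\Delta\, F(\xi)+\max_{u\in U(t_k,s)}Q_k(s,\xi+\Delta u).
\end{aligned}
\end{equation}
Although $B$ is discontinuous in the price, the gradient of $Q_k$ in $\xi$ is not.

\begin{lemma}\label{lem:grad}
Under (H1)--(H2), $Q_k(s,\cdot)$ is concave and differentiable. Uniformly in $k$ and $N$,
\begin{gather*}
|\nabla Q_k(s,\xi)|\le C(1+|s|+|\xi|),\\
|\nabla Q_k(s,\xi)-\nabla Q_k(s',\xi')|\le C(1+|s|)|s-s'|+C|\xi-\xi'|.
\end{gather*}
\end{lemma}

The proof is in Appendix~\ref{app:control}. Fix a buffer $\delta=C_0\sqrt{\log N/N}$. At time $t_k$, the strategy $\alpha^N$ proceeds as follows.
\begin{enumerate}
\item Form $\widehat\xi_k$ from $\xi_0+\Delta\sum_{j<k}\widehat u_j$ by replacing its first coordinate with the observed value $X_{t_k}$.
\item Let $a_k$ be the smallest maximizer over $A$ of $B(t_k,\widehat S_k,a)\cdot\nabla Q_k(\widehat S_k,\widehat\xi_k)$, and set $\widehat u_k=B(t_k,\widehat S_k,a_k)$.
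\item On $[t_k,t_{k+1})$, bid $\min\{a_k+\delta,\Am\}$ if $a_k\ge\widehat S_k$, and bid $0$ otherwise.
\end{enumerate}
The rule uses only the counts and the performance at the grid dates.

\subsection{Distance to the full-information value}

\begin{theorem}\label{th:upper}
Assume (H1)--(H3), and let $C_0$ be a sufficiently large constant. For all large $N$,
\[
0\le V^{\mathbb F}-J(\alpha^N)\le C\Big(\sqrt{\frac{\log N}{N}}+\epsilon_N\Big),
\qquad \epsilon_N^2:=\sup_{t\le T}\E\,\mathcal R_N^q(S_t\wedge0).
\]
We always have $\epsilon_N\to0$. If $q=q_\lambda$ and $\sup_{t\le T}\E\,e^{(S_t^-)^2/(2v^2)}<\infty$, then $\epsilon_N=O(N^{-1/2})$.
\end{theorem}

The term $\epsilon_N$ accounts for negative prices, at which every bid wins. The upper tail of the price requires no condition beyond (H1). The proof uses the following pathwise comparison, which is also established in Appendix~\ref{app:control}.

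\begin{lemma}\label{lem:path}
In the setting of Theorem~\ref{th:upper}, there are random variables $\eta_k\ge0$, which do not depend on the strategy, such that $\eta=\Delta\sum_{k<N}\eta_k$ satisfies $\|\eta\|_2\le C(\delta+\epsilon_N)$ and:
\begin{itemize}
\item[(a)] the sets $U(t_k,\widehat S_k)$ and $U(t,S_t)$, $t\in[t_k,t_{k+1}]$, are within Hausdorff distance $C\eta_k$ of one another;
\item[(b)] $|B(t,S_t,\alpha^N_t)-\widehat u_k|\le C\eta_k$ for $t\in[t_k,t_{k+1})$;
\item[(c)] if $\eta_k<1$ and $S_k\le\Am$, then $|\widehat S_k-S_k|\le\eta_k$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $H=1+\sup_t|S_t|+\sup_t|W^2_t|$, which belongs to $L^2$. By \eqref{eq:moment}, for every $M$ we have $\epsilon_N^2\le C_M/N+C\,\E[H^2;H>M]$. Hence $\epsilon_N\to0$. The last assertion follows from Theorem~\ref{th:general}(i) and (iii).

A \emph{discrete control} is a sequence of $\mathcal F_{t_k}$-measurable variables $u_k\in U(t_k,S_k)$. Its state and payoff are
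\[
\widetilde\xi_k=\xi_0+\Delta\sum_{j<k}u_j+\theta W^2_{t_k}e_1,\qquad
\widetilde J(u)=\E\Big[\Delta\sum_{k<N}F(\widetilde\xi_k)+G(\widetilde\xi_N)\Big].
\]
Put $\widetilde V=\E V_0(S_0,\xi_0)$. The Markov property and \eqref{eq:dp} give, by telescoping,
\begin{equation}\label{eq:telescope}
\widetilde V-\widetilde J(u)=\sum_{k<N}\E\Big[\max_{u'\in U(t_k,S_k)}Q_k(S_k,\widetilde\xi_k+\Delta u')-Q_k(S_k,\widetilde\xi_k+\Delta u_k)\Big]\ge0 .
\end{equation}
The states $\xi_t,\widetilde\xi_k$ and their drifts are bounded by $CH$, and $\nabla F,\nabla G$ have linear growth. By the Cauchy--Schwarz inequality, any $\alpha$ and any $u$ therefore satisfy
\begin{equation}\label{eq:compare}
|J(\alpha)-\widetilde J(u)|\le C\big\|\max_k|\xi_{t_k}-\widetilde\xi_k|\big\|_2+C\sqrt\Delta .
\end{equation}

\emph{Step 1: an upper bound on $V^{\mathbb F}$.}
For $\alpha\in\mathcal A^{\mathbb F}$, let $\bar u_k=\Delta^{-1}\int_{t_k}^{t_{k+1}}B(t,S_t,\alpha_t)\,dt$. Set $u_0=B(0,S_0,0)$, and let $u_{k+1}$ be the projection of $\bar u_k$ onto $U(t_{k+1},S_{k+1})$. Because of the one-period delay, $u$ is a discrete control. Convexity and Lemma~\ref{lem:path}(a) give $|u_{k+1}-\bar u_k|\le C\eta_k$. Summing, we obtain $\max_k|\xi_{t_k}-\widetilde\xi_k|\le C(\eta+\Delta H)$. By \eqref{eq:telescope} and \eqref{eq:compare},
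\[
V^{\mathbb F}\le\widetilde V+C(\delta+\epsilon_N).
\]

\emph{Step 2: a lower bound on $J(\alpha^N)$.}
Now take $\alpha=\alpha^N$, and let $u_k$ be the projection of $\widehat u_k$ onto $U(t_k,S_k)$. By Lemma~\ref{lem:path}(a) and (b), $|u_k-\widehat u_k|\le C\eta_k$, and the three states $\xi_{t_k},\widetilde\xi_k,\widehat\xi_k$ are within $C\eta$ of one another. Hence $J(\alpha^N)\ge\widetilde J(u)-C(\delta+\epsilon_N)$.

Put $p_k=\nabla Q_k(S_k,\widetilde\xi_k)$ and $\widehat p_k=\nabla Q_k(\widehat S_k,\widehat\xi_k)$. By Lemma~\ref{lem:grad}, $|p_k|\le CH$, and the $k$th bracket in \eqref{eq:telescope} is at most
\[
\Delta D_k+C\Delta^2H^2,\qquad D_k=\max_{u'\in U(t_k,S_k)}p_k\cdot(u'-u_k).
\]
We claim that $D_k\le C(H\eta_k+\eta)$. If $S_k>\Am$, then $U(t_k,S_k)=\{0\}$ and $D_k=0$. If $\eta_k\ge1$, the diameter bound gives $D_k\le CH$. In the remaining case, given $u'\in U(t_k,S_k)$, choose $u''\in U(t_k,\widehat S_k)$ with $|u'-u''|\le C\eta_k$. The choice of $a_k$ ensures that $\widehat p_k\cdot(u''-\widehat u_k)\le0$. Therefore
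\[
p_k\cdot(u'-u_k)\le(p_k-\widehat p_k)\cdot(u''-\widehat u_k)+CH\eta_k\le C|p_k-\widehat p_k|+CH\eta_k .
\]
Lemmas~\ref{lem:grad} and~\ref{lem:path}(c) give $|p_k-\widehat p_k|\le C(H\eta_k+\eta)$, which proves the claim.

Summing in \eqref{eq:telescope} yields $\widetilde V-\widetilde J(u)\le C\,\E[H\eta+\Delta H^2]\le C(\delta+\epsilon_N)$. Combining this with Step~1 completes the proof.
\end{proof}

\subsection{A matching lower bound}

A lower bound requires a law for the noises across time. Consider the seasonal model \eqref{eq:seasonal}. Let the $\varepsilon^i$ be independent copies of a stationary Ornstein--Uhlenbeck process of variance $v^2$, so that the sub-campaign prices are continuous, as required in \cite{GP}. Assume that these noises, the exploratory bid processes $\alpha^i$, $W^1$ and $W^2$ are independent and generate $\mathbb F$.

We give the agency more information than in \cite[Section~3.2]{GP}. Fix any delay $D>0$. Let $V^N$ be the supremum of $J(\alpha)$ over those $\alpha\in\mathcal A^{\mathbb F}$ for which $\alpha_t$ is a measurable function of
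\[
(X_u,S^i_u,\alpha^i_u)_{u\le t,\ i\le N}\qquad\text{and}\qquad(S_u)_{u\le t-D}.
\]

\begin{theorem}\label{th:lower}
For all large $N$, $V^{\mathbb F}-V^N\ge c\sqrt{\log N/N}$. If $q=q_\lambda$ and $\sigma^2\le2\mu v^2$, then
\[
V^{\mathbb F}-V^N\asymp\sqrt{\frac{\log N}{N}},
\]
and the buffered rule attains this order.
\end{theorem}

\begin{proof}
If $\sigma^2\le2\mu v^2$, then $\sup_{t\le T}\operatorname{Var}S_t<v^2$, and Theorem~\ref{th:upper} gives the upper bound. For the lower bound, fix a strategy $\alpha$ admissible for $V^N$. The constants below do not depend on it.

\emph{Step 1: both missing and overbidding are costly.}
With $w(t,a)=(T-t)\gamma(t)a-\kappa(1+\beta)^2a^2$, Fubini's theorem gives
\[
J(\alpha)=x_0T+\E\Big[\int_0^T\big(\beta S_t+w(t,\alpha_t)\big)\one_{\{\alpha_t\ge S_t\}}dt-Y_T^2\Big].
\]
Choose $s_1>0$ with $4s_1<\min\{\Am,\beta/(\kappa(1+\beta)^2)\}$, and put $\mathcal I=[s_1,4s_1]$. Choose $T_0\in((T-D)^+,T)$ so close to $T$ that $(1+\beta)\Am(T-T_0)\le y_0/2$ and, for $t\ge T_0$,
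\[
\beta s+w(t,s)\ge c\quad(s\in\mathcal I),\qquad \partial_aw(t,a)\le-c\quad(s_1\le a\le\Am).
\]
Let $E=\{(1+\beta)\int_0^{T_0}S_u^+du<y_0/2\}$. Define $\alpha'\in\mathcal A^{\mathbb F}$ by $\alpha'_t=S_t$ when $E$ occurs, $t\ge T_0$ and $S_t\in\mathcal I$, and by $\alpha'_t=\alpha_t$ otherwise. On $E$ the terminal budgets satisfy $0\le Y'_T\le Y_T$, so the terminal penalty does not increase. Since $J(\alpha')\le V^{\mathbb F}$,
\begin{equation}\label{eq:regret}
V^{\mathbb F}-J(\alpha)\ge c\int_{T_0}^T\E\Big[\one_{E\cap\{S_t\in\mathcal I\}}\big(\one_{\{\alpha_t<S_t\}}+(\alpha_t-S_t)^+\big)\Big]dt .
\end{equation}

\emph{Step 2: the residual uncertainty.}
Put $T_1=(T_0+T)/2$ and fix $t\in[T_1,T]$. Let $\mathcal H$ be generated by $(S_u)_{u\le T_0}$ and the entire paths of all sub-campaign prices and exploratory bids. By joint Gaussianity of the prices and independence of the bids, $S_t$ has conditional law $\mathcal N(M_t,\varsigma_t^2)$ given $\mathcal H$, with $\varsigma_t$ deterministic. Averaging the $S^i_t$ shows that $\varsigma_t^2\le v^2/N$.

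For a bound in the other direction, add $\varphi(u)=(u-T_0)^+$ to $S$ and subtract it from every $\varepsilon^i$. By the Cameron--Martin formula, the shifted law has relative entropy at most $CN$ with respect to the original one. The shift leaves the generators of $\mathcal H$ unchanged, so it translates $S_t-M_t$ by $\varphi(t)$. The data-processing inequality gives $\varphi(t)^2/(2\varsigma_t^2)\le CN$. Thus $\varsigma_t\asymp N^{-1/2}$ uniformly on $[T_1,T]$.

The law of $S$ has full support among continuous paths starting at $S_0$. Hence, with positive probability, $E$ occurs and $S$ stays in $(9s_1/4,11s_1/4)$ throughout $[T_1,T]$. Since $\varsigma_t\to0$, the event $E_t=E\cap\{2s_1\le M_t\le3s_1\}\in\mathcal H$ has probability at least some $c_1>0$, uniformly in $t$ and in large $N$.

\emph{Step 3: the information carried by $X$.}
The drift of $X$ is bounded. Remove it by Girsanov's theorem, working in the filtration in which the price, the noises and the exploratory bids are known at time $0$. Under the resulting measure $\Q$, these processes keep their joint law and $X$ is independent of them. The density $d\Q/d\P$ has bounded second moment, so
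\begin{equation}\label{eq:PQ}
\P(E')\ge c\,\Q(E')^2\qquad\text{for every event }E'.
\end{equation}
The bid $\alpha_t$ is $\mathcal H\vee\sigma(X)$-measurable. Under $\Q$, the variable $Z=(S_t-M_t)/\varsigma_t$ is standard normal and independent of this $\sigma$-field.

\emph{Step 4: conclusion.}
Let $\ell=\frac12\sqrt{\log N}$. For large $N$, we have $S_t\in\mathcal I$ on $E_t\cap\{|Z|\le\ell+1\}$. One of the events
\[
E_t\cap\{\alpha_t\ge M_t+\ell\varsigma_t\},\qquad E_t\cap\{\alpha_t<M_t+\ell\varsigma_t\}
\]
has $\Q$-probability at least $c_1/2$. In the first case, intersect it with $\{-1\le Z\le0\}$. There $\alpha_t-S_t\ge\ell\varsigma_t$, so by \eqref{eq:PQ} the expectation in \eqref{eq:regret} is at least $c\,\ell\varsigma_t$. In the second case, intersect it with $\{\ell\le Z\le\ell+1\}$. There $\alpha_t<S_t$, so the expectation is at least $c\,\phi(\ell+1)^2=N^{-1/4+o(1)}$. In both cases it is at least $c\sqrt{\log N/N}$. Integrating over $[T_1,T]$ proves the theorem.
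\end{proof}

\begin{remark}\label{rem:plugin}
Without a buffer, the loss does not vanish. In \eqref{eq:seasonal}, the best winning bid in the Hamiltonian maximizes $w(t,\cdot)$. Hence the full-information feedback evaluated at $\widehat S_t^N$ satisfies $\alpha_t\le\widehat S^N_t$ whenever $t\ge T_0$ and $\widehat S_t^N\ge s_1$. Given a price path with $S_t\in(s_1,4s_1)$, asymptotic normality shows that $\{s_1\le\widehat S_t^N<S_t\}$ has probability tending to $1/2$. By \eqref{eq:regret} and Fatou's lemma, the loss stays bounded away from zero. This confirms the threshold effect described in \cite[Section~7]{GP}.
\end{remark}

\section{Discussion and conclusion}\label{sec:concl}

The rate $N^{-1}$ for capped exploration is governed by an exponential moment of the distance from the price to the bidding range. For Gaussian prices that are more dispersed than the noise, a Poisson limit replaces the normal one and determines the optimal error exactly.

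\paragraph{Operational implications.}
The error in estimating the price and the loss in campaign value have different causes. The first can be dominated by prices far above the cap, where no purchase is possible. The second comes from the need to bid slightly above an uncertain price, and a buffer of size $\sqrt{\log N/N}$ balances missed auctions against overbidding.

\paragraph{Limitations and outlook.}
In the boundary case $\tau=v$ with $m\notin(0,\Am)$, we show that the rate $N^{-1}$ fails but do not compute an equivalent. The two-round design needs two batches of auctions at the same latent price; the control results do not use it. The structure (H2) includes both worked models of \cite{GP}, but not its most general dynamics. Theorem~\ref{th:lower} does not cover an agency that sees its own wins or its budget without delay. Finally, $N$ is taken as given, and exploration is not charged to the budget.

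\appendix

\section{Proof of the exact Gaussian asymptotics}\label{app:gauss}

We prove Theorem~\ref{th:gauss}. Write $L=\log N$ and $C_\rho=\pi\Gamma(\rho)/\sin(\pi\rho)$. For $R_N(q)$ and $R_N^*$, the reflection of prices and bids about $\Am/2$ exchanges wins and losses, and hence the two tails. We therefore give the details for the upper tail.

\emph{Step 1: the log-odds scale.}
By \eqref{eq:slope}, $\Lambda(s)=s|s|/(2v^2)+O(1+|s|)$. Consequently $\Lambda'(s)^2\ge c(1+|\Lambda(s)|)$ everywhere, and $\Lambda'(s)^2\sim2\Lambda(s)/v^2$ as $s\to+\infty$. It follows that
\begin{equation}\label{eq:local}
\frac{\sqrt{2L}}v\big(\Lambda^{-1}(L+x)-\Lambda^{-1}(L)\big)\longrightarrow x\qquad\text{locally uniformly in }x.
\end{equation}
Let $\mathsf T(\ell)=\P(\Lambda(S)>\ell)$. At $\ell=\Lambda(s)$, the hazard rate $-\mathsf T'/\mathsf T$ equals $\nu((s-m)/\tau)/(\tau\Lambda'(s))$, which tends to $\rho$ as $s\to+\infty$. Fix $0<\rho_1<\rho<\rho_2<1$, and choose $\ell_0>0$ beyond which the hazard rate lies in $[\rho_1,\rho_2]$. The rescaled density $p_N(x)=-\mathsf T'(L+x)/\mathsf T(L)$ then satisfies
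\begin{equation}\label{eq:prior}
p_N(x)\to\rho e^{-\rho x}\ \text{ locally uniformly},\qquad
p_N(x)\le\max\{e^{-\rho_1x},e^{-\rho_2x}\}\ \text{ if }L,\,L+x\ge\ell_0 .
\end{equation}
Also $\mathsf T(L)\ge cN^{-\rho_2}$. Terms of order $1/N$ are thus negligible compared with $c_N\mathsf T(L)$.

\emph{Step 2: the limiting problem.}
Put $\varpi_k(x)=\rho e^{-\rho x}e^{-kx-e^{-x}}/k!$. The substitution $y=e^{-x}$ turns $\varpi_k(x)\,dx$ into $\rho\,y^{k+\rho-1}e^{-y}dy/k!$. So $\varpi_k$ has mass $\rho\,\Gamma(k+\rho)/k!$ and, after normalization, mean $-\psi(k+\rho)$ and variance $\psi'(k+\rho)$. Using $\psi'(z)=\int_0^\infty te^{-zt}(1-e^{-t})^{-1}dt$, the binomial series and an integration by parts, we find
\begin{equation}\label{eq:constant}
\begin{aligned}
\sum_{k\ge0}\min_z\int_\R(z-x)^2\varpi_k(x)\,dx
&=\rho\sum_{k\ge0}\frac{\Gamma(k+\rho)}{k!}\psi'(k+\rho)
=\rho\,\Gamma(\rho)\int_0^\infty\frac{te^t\,dt}{(e^t-1)^{1+\rho}}\\
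&=\Gamma(\rho)\int_0^\infty\frac{dt}{(e^t-1)^\rho}=C_\rho .
\end{aligned}
\end{equation}
The $k$th minimum is attained at $z=-\psi(k+\rho)$.

\emph{Step 3: the risk of $\widehat S^N$.}
Let $s=\Lambda^{-1}(L+x)$ with $x$ fixed. Then $Nh(s)\to e^{-x}$, so $K$ converges in law to a Poisson variable $K_x$ of mean $e^{-x}$. Moreover $\Lambda(\widehat S^N)=L-\psi(K+\rho)+o_{\P}(1)$. By \eqref{eq:local} and the fourth-moment bound \eqref{eq:moment},
\[
\frac{2L}{v^2}\,\mathcal R_N^q(s)\longrightarrow\E\big(\psi(K_x+\rho)+x\big)^2 .
\]
Whenever $L+x\ge0$, the same bound gives
\[
L\,\mathcal R_N^q(s)\le\frac{CL}{1+L+x}\,\omega(e^{-x}/4)\le C(1+|x|)^3\min\{e^x,1\}.
\]
This is integrable against the majorant in \eqref{eq:prior}, because $\rho_1>0$ and $\rho_2<1$. Dominated convergence and \eqref{eq:constant} yield
\begin{equation}\label{eq:uppertail}
\E\big[\mathcal R_N^q(S);\,\Lambda(S)\ge\ell_0\big]\sim c_N\mathsf T(L).
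\end{equation}
Any fixed compact set of prices contributes $O(1/N)$. Adding the lower tail gives the equivalent of $\E|\widehat S^N-S|^2$ in \eqref{eq:g1}.

\emph{Step 4: a lower bound for counts.}
Fix $M$, and let $\mathcal W_N=\{s:|\Lambda(s)-L|\le M\}$. Write $x_N(x)$ for the left side of \eqref{eq:local}. For any function $\widetilde S$ of $K$, possibly randomized,
\[
\frac{2L}{v^2\mathsf T(L)}\E\big[|\widetilde S-S|^2;S\in\mathcal W_N\big]
\ge\sum_{k\le M}\min_z\int_{-M}^M(z-x_N(x))^2\,\P_{\Lambda^{-1}(L+x)}(K=k)\,p_N(x)\,dx .
\]
Each minimum is a continuous function of three moments, which converge as $N\to\infty$. The right side therefore tends to $\sum_{k\le M}\min_z\int_{-M}^M(z-x)^2\varpi_k(x)\,dx$. By \eqref{eq:constant}, this increases to $C_\rho$ as $M\to\infty$. Adding the disjoint window in the lower tail completes the proof of \eqref{eq:g1}.

\emph{Step 5: a lower bound for sequential designs.}
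Take $q$ to be the point mass at $\Am$, so that $\mathsf T(L)=\P(S>\Am+vz_N)$. The sample $(S^i\wedge\Am)_{i\le N}$ almost surely determines the outcomes and the disclosed prices of every sequential design. It is thus enough to consider randomized estimators based on this sample.

The sample consists of the indicators $\one_{\{S^i\le\Am\}}$ and, for each win, an independent mark. The marks have the density $\varkappa_s$ of $\mathcal N(s,v^2)$ conditioned on $(-\infty,\Am]$. The score of $\varkappa_s$ is the centred mark divided by $v^2$, and the mark has variance at most $v^2$. Hence $\|\varkappa_s-\varkappa_{s'}\|_{L^1}\le|s-s'|/v$.

Replace $\varkappa_s$ by $\varkappa_{\Lambda^{-1}(L)}$. For $s\in\mathcal W_N$, the expected number of wins is at most $e^M$, and $\mathcal W_N$ has length at most $C_ML^{-1/2}$. The law of the sample therefore changes by at most $C_ML^{-1/2}$ in total variation. To bound the risk on $\mathcal W_N$ from below, we may project the estimator onto $\mathcal W_N$, after which the loss is at most $C_M/L$. Since $\P(S\in\mathcal W_N)\le C_M\mathsf T(L)$, this risk changes by at most $C_M\mathsf T(L)L^{-3/2}=o(c_N\mathsf T(L))$.

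In the modified experiment $K$ is sufficient, so Step~4 applies. This gives the lower bound in \eqref{eq:g3}. When prices are not disclosed, the outcomes are also determined by $(S^i\vee0)_{i\le N}$. The reflected argument then adds the lower tail and gives the lower bound in \eqref{eq:g2}.

\emph{Step 6: matching designs.}
The upper bound in \eqref{eq:g2} follows from \eqref{eq:tworound} and \eqref{eq:uppertail}, because $\mathsf T(\log(N-n))\sim\mathsf T(L)$.

For \eqref{eq:g3}, place all bids at $\Am$. The function $\bar m(s)=\E_s[S^i\wedge\Am]$ has derivative $h_{\Am}(s)\ge c$ on $(-\infty,\Am+2]$. Cap the sample mean of the $S^i\wedge\Am$ at $\bar m(\Am+2)$, and apply $\bar m^{-1}$. The centred fourth moments of $S^i\wedge\Am$ are bounded in $s$, so the resulting estimator $\check S$ satisfies
\[
\E_s\big|\check S-s\wedge(\Am+2)\big|^4\le C/N^2\qquad(s\in\R).
\]
Report $\widehat S^N$ if $\widehat S^N\ge\Am+1$, and $\check S$ otherwise. For $s\in[\Am,\Am+2]$ both estimators have risk $O(1/N)$. By \eqref{eq:conc}, the probability of reporting $\widehat S^N$ when $s<\Am$, or $\check S$ when $s>\Am+2$, is at most $Ce^{-cN}$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, the risk at $s$ is therefore at most
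\[
\mathcal R_N^{\Am}(s)\one_{\{s>\Am\}}+C(1+s^2)/N.
\]
Now \eqref{eq:uppertail} completes the proof.\qed

\section{Proofs of the control estimates}\label{app:control}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Consider functions of $\xi$ that are concave and become convex after adding $\lambda_0|\xi|^2/2$. Such functions have a $\lambda_0$-Lipschitz gradient. The class is stable under translations and expectations. It is also stable under the maximization in \eqref{eq:dp}: concavity is preserved because $U(t_k,s)$ is convex, and semiconvexity is preserved by suprema. Adding $\Delta\,F$ increases $\lambda_0$ by at most $C\Delta$. Backward induction shows that $V_k$ and $Q_k$ have at most quadratic growth in $(s,\xi)$ and belong to this class, with $\lambda_0$ independent of $s,k,N$.

If $u^*$ is a maximizer at $(s,\xi)$, then $\Delta\,F+Q_k(s,\cdot+\Delta u^*)$ touches $V_k(s,\cdot)$ from below at $\xi$. The gradients agree there. Since $|u^*|\le C(1+|s|)$, we obtain
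\[
\nabla V_k(s,\xi)=\Delta\,\nabla F(\xi)+\nabla Q_k(s,\xi)+\mathcal E_k(s,\xi),\qquad|\mathcal E_k(s,\xi)|\le C\Delta(1+|s|).
\]
Let $P_{t,u}$ be the transition operator of $S$. Iterating this identity and using the independence of $S$ and $W^2$ gives
\begin{equation}\label{eq:duhamel}
\nabla Q_k(s,\xi)=\Psi_k(\xi)+\sum_{j=k+1}^{N-1}P_{t_k,t_j}\big[\bar{\mathcal E}_{k,j}(\cdot,\xi)\big](s).
\end{equation}
Here $\Psi_k$ collects the terms in $\nabla F$ and $\nabla G$. It does not depend on $s$ and has uniform linear growth. The function $\bar{\mathcal E}_{k,j}$ is a Gaussian average of $\mathcal E_j$ in $\xi$, and it obeys the same bound as $\mathcal E_j$. This proves the growth estimate.

For Borel $\varphi$ with $|\varphi(y)|\le1+|y|$, we have
\begin{equation}\label{eq:smooth}
|P_{t,u}\varphi(s)-P_{t,u}\varphi(s')|\le C\,\frac{(1+|s|)\,|s-s'|}{\sqrt{u-t}} .
\end{equation}
For $|s-s'|>1$, this follows from $|P_{t,u}\varphi(s)|\le C(1+|s|)$. For $|s-s'|\le1$, suppose first that the coefficients are smooth and $\varphi\in C_c^\infty$. The Bismut--Elworthy--Li formula \cite{EL} for the solution started from $s$ at time $t$ reads
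\[
\partial_sP_{t,u}\varphi(s)=\frac1{u-t}\,\E\Big[\varphi(S_u)\int_t^u\frac{\partial_sS_{t'}}{\sigma(t',S_{t'})}\,dW^1_{t'}\Big].
\]
The Cauchy--Schwarz inequality gives \eqref{eq:smooth}, with a constant that depends only on $T$ and the growth, Lipschitz and ellipticity bounds. The estimate extends to (H1) by mollification. It extends to Borel $\varphi$ because it is a bound on a weighted total variation distance.

Apply \eqref{eq:smooth} to each term of \eqref{eq:duhamel}. Since $\sum_{j>k}\Delta/\sqrt{t_j-t_k}\le2\sqrt T$, the estimate in $s$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Take $N$ so large that $\Delta\le\delta<1/2$. Call period $k$ \emph{regular} if
\begin{equation}\label{eq:regular}
\sup_{t\in[t_k,t_{k+1}]}|\Pi\widehat S_k-\Pi S_t|\le\delta\qquad\text{and}\qquad
\operatorname{dist}\big(\widehat S_k,\{0,\Am\}\big)>\delta .
\end{equation}
Define
\[
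\eta_k=\delta+|\widehat S_k^--S_k^-|+\sup_{t\in[t_k,t_{k+1}]}|S_t-S_k|+\one_{\{k\text{ is not regular}\}} .
\]

\emph{Pathwise bounds.}
Every element of $U(t,s)$ is within a bounded distance of $(\gamma,-\zeta,r)(0,s\wedge0,0)$. This proves (a) and (b) in an irregular period, where $\eta_k\ge1$ and (c) is vacuous.

In a regular period, $\widehat S_k$ and all the $S_t$ lie in the same one of the intervals $(-\infty,0)$, $(0,\Am)$, $(\Am,\infty)$. In the third interval, all drifts vanish. In the first two, $|\widehat S_k-S_t|\le\eta_k$, which gives (c). On each of these two intervals, $U$ is Lipschitz in $(t,s)$ for the Hausdorff distance, because the set of winning bids is $[s^+,\Am]$. This gives (a). If $a_k\ge\widehat S_k$, the submitted bid is within $\delta$ of $a_k$ and wins throughout the period. If $a_k<\widehat S_k$, then $S_t>0$ and the bid $0$ loses throughout the period. This gives (b).

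\emph{The size of $\eta$.}
The estimator decreases with $K$, and $K$ decreases stochastically with $s$. For $s\ge0$ we therefore have $\E_s[((\widehat S^N)^-)^2]\le\mathcal R_N^q(0)$. For $s<0$ we use $|(\widehat S^N)^--s^-|\le|\widehat S^N-s|$. Together these give $\|\widehat S_k^--S_k^-\|_2\le\epsilon_N$. The oscillation term in $\eta_k$ has $L^2$ norm at most $C\sqrt\Delta$. It remains to show that the total length of the irregular periods has $L^2$ norm $O(\delta)$.

By \eqref{eq:conc}, $\P(|\Pi\widehat S_k-\Pi S_k|>\delta/2)\le Ce^{-cN\delta^2}$. Suppose that $|\Pi S_t-\Pi S_k|>\delta/2$ at some time in the period. Then, starting from the first time after $t_k$ at which $S$ lies in $[-1,\Am+1]$, the price moves by $\delta/2$ within time $\Delta$. Its coefficients are bounded until it has done so. By the exponential martingale inequality, this has probability at most $Ce^{-c\delta^2/\Delta}$. For large $C_0$, the first condition in \eqref{eq:regular} thus fails with probability at most $C/N$. By Minkowski's inequality, the total length of the periods in which it fails has $L^2$ norm at most $CN^{-1/2}$.

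If only the second condition fails, then $S$ stays within $2\delta$ of $\{0,\Am\}$ throughout the period. For $a\in\{0,\Am\}$, choose $\varphi\in C^2$ with $\varphi''\ge\one_{[a-2\delta,a+2\delta]}$ and $|\varphi'|\le3\delta$. It\^o's formula gives
\[
\frac{\inf\sigma^2}2\int_0^T\one_{\{|S_t-a|\le2\delta\}}dt\le\varphi(S_T)-\varphi(S_0)-\int_0^T\varphi'(S_t)\,dS_t .
\]
The right side has $L^2$ norm at most $C\delta$, which completes the proof.
\end{proof}

\end{document}
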